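# Minimum-Link Repair of Non-Uniform Scaling Formations Can Force Doubly Exponential Condition Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-uniform scaling formation control, the admissible shapes form the kernel of a symmetric positive semidefinite matrix-valued Laplacian. This matrix must be repaired whenever an agent or a link is lost, and He and Jing posed the problem of doing so with the fewest new links. In this paper, we show that attaining the minimum can make the controller unusable. In every dimension, we construct formations of $n$ agents with integer coordinates, bounded degree and bounded link length that have the following property. After one departure or one link failure, a repair with no new link exists, but every such repair has condition number $2^{2^{\Omega(n)}}$ and reweights $\Omega(n)$ links. Under bounded gains, convergence is then doubly exponentially slow for every pair of leaders. A single new link gives condition number $O(n^4)$. The lower bound is tight: an integer formation of bounded link length that admits such a Laplacian admits one with condition number $2^{2^{O(n)}}$. When the departing agent has $k$ neighbors, $2k-3$ new links always preserve the spectral gap. There are also instances in which no new link is required, yet fewer than $(k-1)/2$ force condition number $2^{2^{\Omega(n/k)}}$.

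## 1 Introduction

A linear formation controller stores its target shapes in the kernel of a Laplacian, and the other eigenvalues determine how fast the agents reach them. Affine formation control works in this way [4]. So does the non-uniform scaling control of He and Jing [2], in which two leaders stretch the team along prescribed axes. In an open system, the Laplacian must be redesigned after each change of the sensing graph [1,3].

He and Jing [1] call the required spectral properties the *formation spectrum*. Their central problem is to restore it with as few new edges as possible and, subject to that, as few reweighted edges as possible. They solve this problem for a joining agent. For a departing agent with $k$ neighbors, they take a Schur complement, which adds up to $\binom k2$ edges and is not claimed to be optimal. For a removed edge, they reach the minimum when certain sign conditions hold. The natural next goal is a protocol that always reaches the minimum. We show that any such protocol must sometimes produce a doubly exponentially slow controller.

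Two lines of earlier work are relevant. The first designs sparse, rapidly converging weights for affine formations by numerical optimization [5,6]. The second studies degeneracy in semidefinite programming. Khachiyan's inequalities $t_j\ge t_{j+1}^2$ force doubly exponential solutions, and Pataki and Touzov [10] find similar hierarchies in general programs. Their theorem requires a change of variables and concerns solutions in which one variable is already large. In rigidity theory, Connelly and Gortler [8] introduced iterated stresses, and Tanigawa [9] showed that linearly many iterations can be necessary. These results do not bound the conditioning of a single maximum-rank stress. To our knowledge, no doubly exponential lower bound was known for formation Laplacians or stress matrices with small integer coordinates.

Our contributions, summarized in Table 1, are as follows.

1. We construct integer formations of bounded degree and link length in which saving one edge raises the condition number from $O(n^4)$ to $2^{2^{\Omega(n)}}$ (Theorem 1). For a departure, this is the one edge added by the protocol of [1]. The bound covers every Laplacian with a formation spectrum, including those designed centrally with full matrix weights.
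2. We prove a matching upper bound for integer formations of bounded link length (Theorem 2).
3. We reduce $\binom k2$ to $2k-3$ without decreasing the spectral gap. We also show that a usable repair can need $\Omega(k)$ new edges when the optimum is zero (Theorem 3).

**Table 1.** Repairs after an agent with $k$ neighbors leaves an integer formation with Laplacian $L$ and link range $\rho$.

| Repair | Instances | New edges | Condition number |
|---|---|---|---|
| Schur complement [1] | all | $\le\binom k2$ | $\le\kappa(L)$ |
| Theorem 3(a) | all | $\le 2k-3$ | $\le(1+2\rho^2)\kappa(L)$ |
| Any | Theorem 3(b) | $<(k-1)/2$ | $2^{2^{\Omega(n/k)}}$ |
| Best conditioned | Theorem 1 ($k=2$) | $0$ | $2^{2^{\Theta(n)}}$ |

Section 2 collects the background and Section 3 states the problem. Section 4 contains the construction and the bounds. Section 5 evaluates the lower bound for small teams, and Section 6 concludes.

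## 2 Preliminaries

### 2.1 Notation and Graph Theory

Graphs are simple and undirected, with at least three vertices. For a symmetric matrix $M$, write $M[f]=f^\top Mf$ and let $\|M\|$ be the spectral norm. If $M\succeq0$ is nonzero, let $\lambda(M)$ be its smallest positive eigenvalue, called the *spectral gap*, and put $\kappa(M)=\|M\|/\lambda(M)$. Thus $\lambda(M)$ is the largest number such that

$$M[f]\ge\lambda(M)\operatorname{dist}(f,\ker M)^2\quad\text{for all }f.\tag{1}$$

The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

A *Laplacian on* $G=(V,E)$ is a symmetric matrix of $d\times d$ blocks $L_{ij}$, with zero block row sums and with $L_{ij}=0$ for distinct nonadjacent $i,j$. It is *fully supported* if every edge has a nonzero block. Our lower bounds do not require full support.

### 2.2 Formation Spectrum and Convergence Rate

A nominal formation $(G,\tilde p,R)$ has positions $\tilde p_i\in\mathbb R^d$ and scaling axes $r_1,\dots,r_d$, the columns of $R\in\mathrm{SO}(d)$. Its axis coordinates are $x_i^l=r_l^\top\tilde p_i$. As in [1], the following is assumed throughout.

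**Assumption 1.** For each $l$, the numbers $x^l_i$, $i\in V$, are distinct.

Let $A(x)=\operatorname{span}\{1,x\}$ be the space of affine functions of $x$. The translations and non-uniform scalings of $\tilde p$ form the space

$$\Pi=\Big\{\sum_l f^l\otimes r_l:\ f^l\in A(x^l)\Big\}.$$

**Definition 1 ([1]).** A Laplacian $L$ has a *formation spectrum* if $L\succeq0$, $\ker L=\Pi$, and the follower block $L_{ff}$ is positive definite for every choice of two leaders.

The last condition follows from the first two, because an element of $\Pi$ that vanishes at two agents is zero.

The closed loop $\dot p=-Lp$ converges to $\Pi$ at rate $\lambda(L)$. With two stationary leaders, the rate is $\lambda_{\min}(L_{ff})$, and eigenvalue interlacing gives

$$\lambda_{\min}(L_{ff})\le\lambda(L)=\|L\|/\kappa(L).\tag{2}$$

Under the gain bound $\|L\|\le1$, the slowest time constant is therefore at least $\kappa(L)$.

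The next definition rules out ill-conditioning caused merely by nearly equal coordinates or very long links.

**Definition 2.** A *lattice formation of range $\rho$* has integer axis coordinates that satisfy $|x_i^l-x_j^l|\le\rho$ for every edge $\{i,j\}$ and every $l$.

### 2.3 Stresses on an Axis

Let $x:V\to\mathbb R$ be injective. A *stress* of $(G,x)$ is a symmetric matrix $\Omega$ such that

$$\Omega[f]=\sum_{\{i,j\}\in E}\omega_{ij}(f_i-f_j)^2,\qquad \Omega x=0,$$

for some real weights $\omega_{ij}$. Adding an element of $A(x)$ to $f$ does not change $\Omega[f]$. We call $\Omega$ *stable* if $\Omega\succeq0$ and $\ker\Omega=A(x)$. This is Connelly's super stability [7] on the line.

**Lemma 1.** (a) If $L$ has a formation spectrum, then $\Omega^l[f]=L[f\otimes r_l]$ defines a stable stress of $(G,x^l)$ with $\|\Omega^l\|\le\|L\|$ and $\lambda(\Omega^l)\ge\lambda(L)$.

(b) If each $\Omega^l$ is a stable stress of $(G,x^l)$, then $\sum_l\Omega^l\otimes r_lr_l^\top$ has a formation spectrum. Its eigenvalues are those of the $\Omega^l$.

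**Proof.** The map $f\mapsto f\otimes r_l$ is an isometry, and $\operatorname{dist}(f\otimes r_l,\Pi)=\operatorname{dist}(f,A(x^l))$. With (1), this gives (a). The matrix in (b) is orthogonally similar to the direct sum of the $\Omega^l$. ∎

We use two standard stresses. An oriented cycle $Z$ carries

$$\Gamma_Z[f]=\sum_{\text{steps of }Z}\frac{(\Delta f)^2}{\Delta x},$$

where $\Delta$ denotes the signed increment along a step. At each vertex of $Z$, the two incident steps contribute $1$ and $-1$ to $\Gamma_Zx$, so $\Gamma_Zx=0$. A triangle $Z=(1,2,3)$ also carries

$$T_Z[f]=\big((x_2-x_3)f_1+(x_3-x_1)f_2+(x_1-x_2)f_3\big)^2,$$

which vanishes exactly when $f$ is affine in $x$ on $Z$. On three vertices, the symmetric matrices that annihilate $1$ and $x$ form a one-dimensional space. Hence, for a triangle, $\Gamma_Z$ is a nonzero multiple of $T_Z$.

Part (a) of the next lemma is the usual Finsler argument, applied to iterated stresses of the kind used in [8].

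**Lemma 2.** (a) Let $\mathbb R^V=W_0\supseteq\dots\supseteq W_q=A(x)$ be subspaces. Suppose that for each $i\ge1$ some stress $\Omega_i$ is nonnegative on $W_{i-1}$ and positive on $W_{i-1}\setminus W_i$. Then a combination of the $\Omega_i$ with positive coefficients is stable.

(b) If a stable stress exists, then every edge lies on a cycle. Moreover, each stable stress is a limit of stable stresses whose weights are all nonzero.

**Proof.** (a) Use downward induction on $i$. Suppose a stress $\Sigma$ is positive on $W_i\setminus A(x)$, starting with $\Sigma=0$ for $i=q$. On the unit sphere of $W_{i-1}\cap A(x)^\perp$, the set where $\Sigma\le0$ is compact and misses $W_i$. There $\Omega_i$ is bounded below by a positive number. So $\Sigma+t\Omega_i$ is positive on $W_{i-1}\setminus A(x)$ for large $t$.

(b) Summing the equations $\Omega x=0$ over one side of a bridge shows that the bridge has weight zero. The indicator of that side would then lie in $\ker\Omega$. This is impossible, since a nonconstant element of $A(x)$ takes at least three values. So every edge lies on a cycle, and the stresses that vanish on it form a proper subspace. Finally, stability is an open condition in the space of stresses. ∎

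## 3 Problem Statement

Let $L$ have a formation spectrum, and suppose that an agent leaves or an edge is removed. A *repair* is a Laplacian $L^+$ for the remaining agents that has a formation spectrum and uses no removed edge. Let $E_{\rm add}$ be the set of previously nonadjacent pairs that receive a nonzero block. Let $E_{\rm mod}$ be the set of surviving edges whose blocks change.

Problem 1 of [1] asks for a repair that minimizes $|E_{\rm add}|$ first and $|E_{\rm mod}|$ second. We study the cost of the first objective.

**Problem 1.** Suppose that $L$ is a well-conditioned Laplacian of a lattice formation. How large can $\kappa(L^+)$ be forced to be when $|E_{\rm add}|$ is minimum? How many additional edges prevent this growth?

## 4 Conditioning of Repairs under Topology Changes

### 4.1 The Strip Formation

The construction has two parts. The first is a frame whose only freedom is a shear. It extends the step ladder of Chen et al. [11]. The second is a chain of straight two-bar links, each attached at a right angle to the middle joint of the previous one. Such chains are familiar from higher-order mechanisms [12]. We close the chain with one slightly oblique edge. This edge removes the shear, but only through forces that are squared at every step of the chain.

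Let $N$ be a positive multiple of 4. We describe a graph $H$ in an auxiliary plane with coordinates $(a,b)$; see Fig. 1. The parameter $\theta\in[0,1]$ is needed only for Theorem 3(b). The lemmas hold for every $\theta$, and elsewhere $\theta=0$.

**Vertices.** Take the grid points $v_{i,h}=(50i,10h)$ for $0\le i\le N$ and $0\le h\le3$, together with

$$o=(-50-\theta,0),\qquad o'=(-100-\theta,0),\qquad w=(50N,11).$$

There are $4N+7$ vertices. Column $i$, for $0\le i\le N$, consists of the vertices with $a=50i$. The *lower rail* is the sequence $o',o,v_{0,0},\dots,v_{N,0}$, and the *upper rail* is $v_{0,3},\dots,v_{N,3}$.

**Frame.** The frame $\Phi$ consists of the rails and the even columns. Two vertices of a rail are adjacent if they are at most two steps apart. Each even column is a clique.

**Chain.** Put $m_0=v_{0,1}$ and $m_{N+1}=w$. For odd $j<N$, put

$$(m_j,m_{j+1})=\begin{cases}(v_{j,1},v_{j,2}),&j\equiv1\pmod4,\\ (v_{j,2},v_{j,1}),&j\equiv3\pmod 4.\end{cases}$$

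Thus $m_1,\dots,m_N$ are exactly the vertices outside the frame. Add the *chain edges* $m_{j-1}m_j$ for $1\le j\le N+1$.

For $1\le j\le N$, let $s_j$ be the first grid point beyond $m_j$ on the ray from $m_{j-1}$ through $m_j$. It belongs to the frame. Add the edge $m_js_j$.

```
b=30              *-----s2----*-----*-----*
                  |     #     |           |
b=20              *     m2##########m3----s3
                  |     #     |     #     |
b=10              m0####m1----s1    m4####w    (w has b=11)
                  |           |     |     |
b=0   o'----o-----*-----*-----*-----s4----*
a =  -100  -50    0     50   100   150   200
```

**Fig. 1.** The graph $H$ for $N=4$, with chain edges marked `#`. Chords within rails and columns are omitted, as are $v_{2,2}$ and $v_{4,1}$.

Two properties of $H$ will be used.

- **(H1)** Every edge is horizontal or vertical, except the *oblique edge* from $m_N$ to $w$, for which $(\Delta a,\Delta b)=(50,1)$.
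- **(H2)** For $1\le j\le N$, the neighbors of $m_j$ are $m_{j-1}$, $s_j$ and $m_{j+1}$. The points $m_{j-1},m_j,s_j$ lie on a line, which is horizontal for odd $j$ and vertical for even $j$. For $j<N$, the edge $m_jm_{j+1}$ is perpendicular to this line.

We also need three supergraphs. The graph $H+u$ has an extra agent $u=(-50-\theta,-10)$, adjacent to $o$ and $v_{0,3}$. For $h\in\{1,3\}$, the graph $H+e_h$ has the extra edge $e_h=\{o,v_{0,h}\}$.

To obtain formations in $\mathbb R^d$, take $R=I$ and

$$x^l=a+(-1)^{l+1}b.$$

Distinct values of $a$ differ by at least 50, whereas values of $b$ differ by at most 40. So Assumption 1 holds. For $\theta=0$, all four graphs give lattice formations of range 100 and maximum degree 7. Below, $x=a+\sigma b$ with $\sigma=\pm1$ denotes any one of the axis coordinates.

### 4.2 Repair without New Edges

We first show that $H$ supports a formation spectrum. Let $\Phi_0$ be the subgraph of $\Phi$ induced by its vertices with $a\le200$, excluding $w$. It does not depend on $N$.

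**Lemma 3.** The frame has stresses $T\succeq0$ and $P$ such that $P\ge0$ on $\ker T$, and $T[f]=P[f]=0$ exactly when $f$ is an affine function of $(a,b)$. The same holds for $\Phi_0$.

**Proof.** Let $T$ be the sum of $T_Z$ over all triangles of the frame. Each triangle lies in a rail or an even column. Consecutive triangles of a rail share two vertices. So $T[f]=0$ exactly when $f$ is affine along each rail and each even column.

Let $Z_i=(v_{i,0},v_{i+2,0},v_{i+2,3},v_{i,3})$, and put $P=\sigma(\Gamma_{Z_2}-\Gamma_{Z_0})$. Suppose $T[f]=0$. Then $g_i=f(v_{i,3})-f(v_{i,0})$ is affine in $i$, and the horizontal terms of $P[f]$ cancel. Hence

$$P[f]=\frac{g_4^2-2g_2^2+g_0^2}{30}=\frac{(g_4-g_0)^2}{60}.$$

This vanishes exactly when $g_i$ is constant, that is, when $f$ has the form $\alpha+\gamma a+g_0b/30$. The proof for $\Phi_0$ is identical. ∎

**Lemma 4.** For both signs $\sigma$, $(H,x)$ has a stable stress.

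**Proof.** For $0\le j\le N$, let $U_j$ consist of the functions that agree with some affine function of $(a,b)$ on $\Phi\cup\{m_1,\dots,m_j\}$. We apply Lemma 2(a) to

$$\mathbb R^V\supseteq\ker T\supseteq U_0\supseteq\dots\supseteq U_N\supseteq A(x).$$

Lemma 3 supplies the first two stresses.

Fix $1\le j\le N$. Choose a path from $s_j$ to $m_{j-1}$ within $\Phi\cup\{m_1,\dots,m_{j-1}\}$, and close it through $m_j$ to obtain a cycle $Z$. Let $f\in U_{j-1}$. After subtracting an element of $A(x)$, we have $f=\delta b$ on $\Phi\cup\{m_1,\dots,m_{j-1}\}$ for some $\delta$. Every horizontal or vertical step between these vertices satisfies

$$\frac{(\Delta f)^2}{\Delta x}=\sigma\delta^2\Delta b.\tag{3}$$

By (H1), the terms along the path telescope. By (H2), their sum equals the term of a direct step from $s_j$ to $m_{j-1}$. Therefore

$$\Gamma_Z[f]=\Gamma_{(s_j,m_{j-1},m_j)}[f].$$

The right side is a fixed nonzero multiple of $T_{(s_j,m_{j-1},m_j)}[f]$. Since $b$ is affine in $x$ on this collinear triple, it vanishes exactly when $f(m_j)=\delta b(m_j)$. So one of $\pm\Gamma_Z$ is nonnegative on $U_{j-1}$ and positive on $U_{j-1}\setminus U_j$.

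For the last step, let $Z$ traverse the oblique edge from $m_N$ to $w$ and return along other edges. By (3),

$$\Gamma_Z[\delta b]=\delta^2\Big(\frac1{50+\sigma}-\sigma\Big).$$

The bracket is nonzero, so one of $\pm\Gamma_Z$ is positive on $U_N\setminus A(x)$. ∎

The next lemma shows that every stable stress obeys Khachiyan-type inequalities. Put

$$K_N=15^{2^{N-1}}\ \ge\ 2^{2^N}.$$

**Lemma 5.** Let $G$ contain $H$, and let $x$ be an injective function on $V(G)$ that equals $a+b$ on $H$. Suppose that no edge of $G$ outside $H$ meets a vertex of $H$ with $b>0$. Extend $b$ by zero outside $H$. Then every stable stress $\Omega$ of $(G,x)$ satisfies

$$0<\Omega[b]\le\frac{\|\Omega\|}{K_N}\operatorname{dist}(b,A(x))^2,\tag{4}$$

and hence $\kappa(\Omega)\ge K_N$. Moreover, the weights of any two vertical chain edges differ in modulus by a factor of at least 15.

**Proof.** Extend $a$ by $a=x-b$, so that $\Omega a=-\Omega b$.

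*Step 1: the energy of the shear.* Consider the vector with entries $2,-5,3$ at $v_{0,0},v_{0,3},v_{1,0}$ and zero elsewhere. It is orthogonal to $1$ and $x$, and its inner product with $b$ is $-150$. Thus

$$\operatorname{dist}(b,A(x))^2\ge150^2/38>200.\tag{5}$$

In particular, $\beta:=\Omega[b]$ is positive. Let $\omega_j$ be the weight of $m_{j-1}m_j$. By (H1) and the hypothesis on $G$, only the oblique edge has $\Delta a\,\Delta b\ne0$. Hence

$$\beta=-a^\top\Omega b=-50\,\omega_{N+1}.\tag{6}$$

*Step 2: the diagonal entries.* Define

$$\phi_j=\omega_j\big(x(m_j)-x(m_{j-1})\big),\qquad t_j=|\phi_j|/\beta.$$

By (6), $t_{N+1}=51/50$. For $1\le j\le N$, let $\nu_j$ be the weight of $m_js_j$. The equation $(\Omega x)_{m_j}=0$ reads

$$\phi_j-\phi_{j+1}+\nu_j\big(x(m_j)-x(s_j)\big)=0.$$

All three edges at $m_j$ have $|\Delta x|\ge10$. Therefore

$$\Omega_{m_jm_j}=\omega_j+\omega_{j+1}+\nu_j\le\frac{|\phi_j|+|\phi_{j+1}|}{5}.$$

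The Cauchy–Schwarz inequality for $\Omega\succeq0$ now gives

$$(\Omega b)_{m_j}^2\le\Omega_{m_jm_j}\,\beta\le\frac{\beta^2}{5}(t_j+t_{j+1}).\tag{7}$$

*Step 3: repeated squaring.* We evaluate the left side of (7) using (H2) and $\Omega a=-\Omega b$.

- For odd $j$, only the edge to $m_{j+1}$ changes $b$, so $(\Omega b)_{m_j}=-\phi_{j+1}$.
- For even $j<N$, only that edge changes $a$, so $(\Omega a)_{m_j}=-\phi_{j+1}$.
- For $j=N$, only the oblique edge changes $a$, so $(\Omega a)_{m_N}=-50\,\omega_{N+1}=\beta$.

Thus (7) becomes

$$t_N\ge5-\tfrac{51}{50}=3.98,\qquad t_j\ge5t_{j+1}^2-t_{j+1}\quad(1\le j<N).$$

If $t_{j+1}\ge1$, the second inequality gives $4t_j\ge(4t_{j+1})^2$. Since $4t_N\ge15$, downward induction yields

$$4t_j\ge15^{2^{N-j}}\quad(1\le j\le N),\qquad t_j\ge15\,t_{j+1}\quad(1\le j<N).\tag{8}$$

Consequently,

$$\|\Omega\|\ge|\omega_1|=\beta t_1/50\ge\beta K_N/200.$$

Together with (5), this proves (4), and (1) gives $\kappa(\Omega)\ge K_N$. The vertical chain edges are those with even $j\le N$. They have $|\omega_j|=\beta t_j/10$, so (8) proves the last assertion. ∎

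### 4.3 Agent Leaving and Edge Removal

One brace at the left end of the strip removes the obstruction.

**Lemma 6.** For each $\sigma=\pm1$ and $\theta\in[0,1]$, each of $H+u$, $H+e_1$ and $H+e_3$ has a stress $\Omega$ with all weights nonzero such that

$$\|\Omega\|\le CN^4,\qquad \Omega[f]\ge c\|f\|^2\quad\text{whenever }f(o)=f(o')=0.\tag{9}$$

The vertical chain edges have weights of modulus between $1/15$ and $2/15$. The stresses of $H+e_1$ and $H+e_3$ agree on all edges of $H$ outside $\Phi_0$.

**Proof.** See Appendix A. ∎

Any function can be made to vanish at $o$ and $o'$ by subtracting an element of $A(x)$. So (9) implies that $\Omega$ is stable and $\lambda(\Omega)\ge c$.

**Theorem 1.** Let $d\ge1$, let $N$ be a positive multiple of 4, and put $n=4N+7$. Consider either the departure of $u$ from $H+u$ or the removal of $e_1$ from $H+e_1$. In each case, the initial formation is a lattice formation of range 100 and maximum degree 7. It has a fully supported Laplacian $L$ with a formation spectrum and $\kappa(L)\le Cn^4$, for which the following hold.

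1. There is a repair with $E_{\rm add}=\emptyset$ that is fully supported on $H$.
2. Every repair with $E_{\rm add}=\emptyset$ satisfies
$$\kappa(L^+)\ge K_N\ge2^{2^{(n-7)/4}},\qquad |E_{\rm mod}|\ge N/2-1.$$
For every pair of leaders, it also satisfies $\lambda_{\min}(L^+_{ff})\le\|L^+\|/K_N$.
3. There is a repair with $|E_{\rm add}|\le1$, $|E_{\rm mod}|\le C$ and $\kappa(L^+)\le Cn^4$. For the departure, the Schur complement update of [1] is such a repair.

**Proof.** Assemble $L$ from the stresses of Lemma 6 by Lemma 1(b). Either event leaves the graph $H$.

Part 1 follows from Lemmas 4, 2(b) and 1(b).

For part 2, apply Lemma 5 to the first-axis stress of $L^+$. Lemma 1(a) gives $\kappa(L^+)\ge K_N$, and (2) gives the bound for leaders. There are $N/2$ vertical chain edges. Before the event, the moduli of their first-axis weights are within a factor of 2 of one another. Afterwards, any two differ by a factor of at least 15. So at most one of these edges keeps its block.

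For part 3, after the edge removal use the Laplacian that Lemma 6 provides on $H+e_3$. It adds $e_3$ and modifies only edges of $\Phi_0$.

After the departure, let $L^+$ be the Schur complement of $L_{uu}$ in $L$. It has a formation spectrum [1, Theorem 4]. The only off-diagonal block that changes is the one between the two neighbors of $u$. Since $L^+[q]=\min_{p_u}L[(q,p_u)]$, we have $\|L^+\|\le\|L\|$. By (1),

$$L^+[q]\ge\lambda(L)\min_{p_u}\operatorname{dist}((q,p_u),\Pi)^2\ge\lambda(L)\operatorname{dist}(q,\Pi^+)^2,$$

where $\Pi^+$ is the shape space of the remaining agents. Hence $\kappa(L^+)\le\kappa(L)$. This last inequality holds for every departure. ∎

**Remark 1.** By part 1, every optimal solution of Problem 1 of [1] falls under part 2. One of the modified edges lies in column $N-3$ or $N-1$, at graph distance $\Omega(n)$ from the event. So a protocol acting within a bounded number of hops cannot always be optimal.

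Also, (6) and (8) give $|\omega_1/\omega_{N+1}|\ge K_N/4$. If these two gains are written as fractions of integers, together they need at least $2^N$ bits.

**Remark 2.** Switching among repairs does not help. Let $L^+(t)$ be a piecewise continuous family of repairs on $H$ with $\|L^+(t)\|\le1$. Put $q=b\otimes r_1$ and $D=\operatorname{dist}(q,\Pi)$. By (4),

$$\|L^+(t)q\|^2\le L^+(t)[q]\le D^2/K_N.$$

Solve $\dot p=-L^+(t)p$ from $p(0)=\tilde p+q$. The displacement $z=p-p(0)$ satisfies $\dot z=-L^+z-L^+q$. Since $L^+\succeq0$, we get $\|z(t)\|\le tD/\sqrt{K_N}$. Halving the shape error therefore takes time at least $\sqrt{K_N}/2$.

### 4.4 A Matching Upper Bound

We use the following consequence of the bounds of Basu and Roy [13]. There is an absolute constant $c_0$ with this property: if a polynomial of degree at most 4 in $q$ variables, with integer coefficients of at most $\tau$ bits, has a real zero, then it has one of norm at most $2^{\tau2^{c_0q}}$.

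Bounds of this type were applied to general semidefinite programs by Porkolab and Khachiyan [14]. Here a banded factorization keeps the number of variables linear in $n$ when the range is bounded.

**Theorem 2.** Consider a lattice formation of $n$ agents and range $\rho$, in any dimension, whose graph carries a Laplacian with a formation spectrum. Then it carries a fully supported one with

$$\kappa(L)\le(2\rho)^{2^{Cn\min\{\rho,n\}}}.$$

Consequently, for fixed $\rho\ge100$, the best achievable condition number of such a formation is $2^{2^{\Theta(n)}}$ in the worst case.

**Proof.** Fix an axis with coordinate $x$, and number the agents in increasing order of $x$. Put $\mu=\min\{\rho,n\}$. The coordinates are distinct integers, so $|i-j|\le\mu$ for every edge $\{i,j\}$.

Let $\Omega'$ denote the leading principal submatrix of order $n-2$ of a stress $\Omega$. Every function is the sum of an element of $A(x)$ and a function that vanishes at the last two agents. Hence $\Omega$ is stable exactly when $\Omega'\succ0$. The Cholesky factor of a positive definite band matrix has the same bandwidth. So the stable stresses are exactly those obtained from real solutions of

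$$\Omega x=0,\qquad \Omega'=YY^\top,\qquad y_iY_{ii}=1\quad(1\le i\le n-2).\tag{10}$$

The unknowns are the edge weights, the entries of a lower triangular matrix $Y$ of bandwidth $\mu$, and the $y_i$. There are at most $4\mu n$ of them.

By Lemma 1(a), system (10) is solvable. The sum of its squared residuals is a quartic whose integer coefficients have $\tau=O(\log(n\rho))$ bits. So there is a solution with every unknown bounded in modulus by $M=2^{\tau2^{4c_0\mu n}}$.

For this solution, $\|\Omega\|\le2nM$ and $\det\Omega'=\prod_iy_i^{-2}\ge M^{-2n}$. By interlacing,

$$\lambda(\Omega)\ge\lambda_{\min}(\Omega')\ge M^{-2n}(2nM)^{-(n-3)}.$$

Therefore $\kappa(\Omega)\le(2nM)^{3n}$. By Lemma 2(b), all weights can be made nonzero at the cost of a factor of 2. Normalize the stress of each axis to norm one and apply Lemma 1(b). This gives the upper bound.

For the lower bound with arbitrary $n\ge23$, take the largest $N$ with $4N+7\le n$. Extend the lower rail of $H$ to the right by at most 15 vertices at spacing 50, each adjacent to its two predecessors. Adding the stresses $T_Z$ of the new triangles preserves stability. Lemmas 5 and 1(a) then apply, with $N\ge(n-22)/4$. ∎

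### 4.5 Departing Agents with Many Neighbors

For $k=2$, Theorem 1 shows that the single edge added in [1] cannot always be saved at a polynomial cost in conditioning. For large $k$, most of the $\binom k2$ edges can be saved, but a linear number may have to remain.

**Theorem 3.** Let $k\ge2$ and $d\ge1$.

(a) Suppose that an agent with $k$ neighbors leaves a formation of at least four agents whose Laplacian $L$ has a formation spectrum. Then there is a repair with $|E_{\rm add}|+|E_{\rm mod}|\le2k-3$ and $\lambda(L^+)\ge\lambda(L)$. For a lattice formation of range $\rho$, it satisfies $\kappa(L^+)\le(1+2\rho^2)\kappa(L)$.

(b) For every positive multiple $N$ of 4, there is a lattice formation of range $101(k-1)$ with $(k-1)(4N+5)+3$ agents and the following properties. It has a fully supported Laplacian with a formation spectrum and condition number at most $CkN^4$. After a certain agent with $k$ neighbors leaves, a repair without new edges exists, but every repair with $|E_{\rm add}|<(k-1)/2$ has $\kappa(L^+)\ge K_N$.

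**Proof.** (a) Let $u$ be the departing agent, and choose two of its neighbors $i,j$. Put

$$\eta_l=\frac{x_u^l-x_i^l}{x_j^l-x_i^l},\qquad \Theta=\sum_l\eta_lr_lr_l^\top.$$

For a configuration $q$ of the remaining agents, let $Jq$ be its extension by $p_u=(I-\Theta)q_i+\Theta q_j$. Then $Jq\in\Pi$ exactly when $q\in\Pi^+$. Hence $L^+=J^\top LJ$ has a formation spectrum.

An off-diagonal block changes only if it joins $i$ or $j$ to another neighbor of $u$. There are $2k-3$ such pairs. Since $\operatorname{dist}(Jq,\Pi)\ge\operatorname{dist}(q,\Pi^+)$, inequality (1) gives $\lambda(L^+)\ge\lambda(L)$. In a lattice formation, $|\eta_l|$ and $|1-\eta_l|$ are at most $\rho$, so $\|J\|^2\le1+2\rho^2$.

(b) Take $k-1$ copies of $H+u$, with $\theta=i/(k-1)$ for $0\le i\le k-2$. Translate each copy by its own $\theta$ in the $a$ direction. The copies of $o$ now coincide, as do those of $o'$ and of $u$. Identify them, so that $u$ has $k$ neighbors.

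The axis coordinates of the other vertices of a copy have fractional part $\theta$, so Assumption 1 holds. Multiplying all coordinates by $k-1$ gives a lattice formation of the stated range. Translating or scaling $x$ does not change its stresses.

On each axis, add the stresses that Lemma 6 gives for the copies. The sum satisfies (9) with $CkN^4$ in place of $CN^4$. Lemmas 2(b) and 1(b) then give the initial Laplacian.

After $u$ leaves, add the stresses of Lemma 4 instead. Their sum is stable because all copies share $o$ and $o'$. So no new edge is required.

Fewer than $(k-1)/2$ new edges have fewer than $k-1$ endpoints. Hence some copy of $H$ has no new edge at any of its vertices with $b>0$. Lemma 5, applied to that copy on the first axis, and Lemma 1(a) give $\kappa(L^+)\ge K_N$. ∎

**Remark 3.** For large $k$, let $N$ be the least multiple of 4 above $2\log_2\log_2k$. The team in part (b) then has $n=\Theta(k\log\log k)$ agents and range $O(n)$. The bound $K_N\ge k^{\log_2k}$ is superpolynomial in $n$. So a polynomially conditioned repair can require $\Omega(n/\log\log n)$ new edges, although the initial Laplacian is polynomially conditioned and the minimum number of new edges is zero.

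## 5 Numerical Example

Table 2 evaluates the bound of Theorem 1 for the three smallest strips. The entries are proved lower bounds, and no simulation is involved. By (2), they also bound the slowest time constant from below when $\|L^+\|\le1$.

**Table 2.** Condition number of every repair without new edges.

| $N$ | Remaining agents | Lower bound |
|---|---|---|
| 4 | 23 | $15^{8}>2.5\times10^{9}$ |
| 8 | 39 | $15^{128}>10^{150}$ |
| 12 | 55 | $15^{2048}>10^{2408}$ |

## 6 Conclusion

Restoring a formation spectrum with the fewest new edges can force a doubly exponential condition number, even when one extra edge gives a polynomial one. For lattice formations of bounded range, this growth is the worst possible, up to the constant in the second exponent. A link-minimizing design problem therefore needs an explicit constraint on conditioning.

The lower bounds concern symmetric Laplacians, as in [1], and the construction relies on exact alignments of the nominal positions. We have not treated nonsymmetric gains such as those of [2], or randomly perturbed positions. The constant-factor gap between $(k-1)/2$ and $2k-3$ in Theorem 3 also remains.

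## Appendix A. Proof of Lemma 6

We use one elementary fact. If $\xi_1,\xi_2>0$, and either $\xi_3<0$ or $\xi_3>\xi_1+\xi_2$, then the form

$$\frac{(y_2-y_1)^2}{\xi_1}+\frac{y_2^2}{\xi_2}-\frac{y_1^2}{\xi_3}\tag{11}$$

is positive definite. Indeed, the sum of the first two terms is positive definite, and by Cauchy–Schwarz it is at least $y_1^2/(\xi_1+\xi_2)$.

**(1) The braced end.** Let $B$ be $\Phi_0$ together with the attachment $u$, $e_1$ or $e_3$. We apply Lemma 2(a) to $B$, starting with the two stresses of Lemma 3. It remains to find a stress that is positive definite, modulo $A(x)$, on the functions that are affine in $(a,b)$ on $\Phi_0$.

For the attachment $e_h$, use $T_{(o,v_{0,0},v_{0,h})}$. It is positive at $\delta b$ for $\delta\ne0$.

For the attachment $u$, subtract an element of $A(x)$ so that $f=y_2(1-b/30)$ on $\Phi_0$, and put $y_1=f(u)$. For $Z=(v_{0,3},u,o,v_{0,0})$, the value $\sigma\Gamma_Z[f]$ equals (11) with

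$$(\xi_1,\xi_2,\xi_3)=\big(10,\ 30,\ 40+\sigma(50+\theta)\big).$$

This form is positive definite for both signs.

In each case we obtain a stable stress $\Omega_B$ that is nonzero on the attached edges. It satisfies

$$\|\Omega_B\|\le C,\qquad \sum_{v\in B}f(v)^2\le C\,\Omega_B[f]\quad\text{if }f(o)=f(o')=0.\tag{12}$$

The constants do not depend on $N$, because $B$ does not. They can also be chosen independently of $\theta$. Indeed, the three stresses depend continuously on $\theta$, so coefficients that work at one value work with uniform bounds nearby, and $[0,1]$ is compact.

From now on, assume $f(o)=f(o')=0$.

**(2) The frame.** Put $S=\Omega_B+T$, where $T$ is the triangle stress of the whole frame. Degrees and edge lengths are bounded, so $\|S\|\le C$. On either rail, write $f_i=f(v_{i,h})$. Then

$$f_i=(1-i)f_0+if_1+\sum_{j=1}^{i-1}(i-j)(f_{j-1}-2f_j+f_{j+1}).$$

The sum of the squared second differences is at most $T[f]$. So (12) and Cauchy–Schwarz give $f_i^2\le CN^3S[f]$.

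At an inner vertex of an even column, $f$ differs from a convex combination of the two rail values by at most $C\sqrt{T[f]}$. Summing over all vertices gives

$$\sum_{v\in\Phi\cup B}f(v)^2\le CN^4S[f].\tag{13}$$

**(3) The chain.** For odd $j<N$, let $s_j'$ be the vertex of column $j+1$ on the rail that contains $s_{j+1}$. Consider the cycle

$$D_j=(s_j,m_j,m_{j+1},s_{j+1},s_j').$$

Its first three steps have $\Delta x=-50,\ 10\epsilon_j,\ 10\epsilon_j$ for a sign $\epsilon_j$.

If $f$ vanishes at the three frame vertices of $D_j$, then $\epsilon_j\Gamma_{D_j}[f]$ equals (11) with $y_1=f(m_j)$, $y_2=f(m_{j+1})$ and $(\xi_1,\xi_2,\xi_3)=(10,10,50\epsilon_j)$. It is therefore positive definite in $(y_1,y_2)$. All coefficients of $\Gamma_{D_j}$ are bounded. For general $f$, absorbing the cross terms gives

$$\epsilon_j\Gamma_{D_j}[f]\ge c\big(f(m_j)^2+f(m_{j+1})^2\big)-C\sum_{v\in D_j\cap\Phi}f(v)^2.$$

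The cycles $D_j$ are vertex-disjoint. So $\Gamma=\sum_{j\text{ odd}}\epsilon_j\Gamma_{D_j}$ satisfies $\|\Gamma\|\le C$ and

$$\Gamma[f]\ge c\sum_{j=1}^Nf(m_j)^2-C\sum_{v\in\Phi}f(v)^2.\tag{14}$$

**(4) Assembly.** By (13) and (14), the stress $C'N^4S+\Gamma$ satisfies (9) for a large absolute constant $C'$. We take the same $C'$ for all three attachments. The three stresses then differ only through $\Omega_B$, and their vertical chain edges have weights $\pm1/10$.

Finally, every edge of $H$ lies on a cycle of $H$, by Lemmas 4 and 2(b). Adding one generic stress of $H$ to all three stresses therefore makes every weight nonzero. Choose its norm below $\min\{c/2,1/30\}$. Then (9) persists with $c/2$, and the vertical chain weights have modulus in $[1/15,2/15]$. ∎

## References

[1] T. He and G. Jing. Laplacian spectral shaping for non-uniform scaling formation control of open multi-agent systems. arXiv:2607.16709, 2026.

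[2] T. He and G. Jing. Distributed non-uniform scaling control of multi-agent formation via matrix-valued constraints. arXiv:2508.02289, 2025.

[3] T. He and G. Jing. Distributed non-uniform scaling control of multi-agent formation with dynamic agent joining. arXiv:2605.29191, 2026.

[4] S. Zhao. Affine formation maneuver control of multiagent systems. *IEEE Transactions on Automatic Control*, 63(12), 2018.

[5] F. Xiao, Q. Yang, X. Zhao and H. Fang. A framework for optimized topology design and leader selection in affine formation control. *IEEE Robotics and Automation Letters*, 7(4), 2022.

[6] Z. Li, G. Leus and R. T. Rajan. Multicluster design and control of large-scale affine formations. arXiv:2603.27020, 2026.

[7] R. Connelly. Rigidity and energy. *Inventiones Mathematicae*, 66, 1982.

[8] R. Connelly and S. J. Gortler. Iterative universal rigidity. *Discrete & Computational Geometry*, 53, 2015.

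[9] S. Tanigawa. Singularity degree of the positive semidefinite matrix completion problem. *SIAM Journal on Optimization*, 27(2), 2017.

[10] G. Pataki and A. Touzov. How do exponential size solutions arise in semidefinite programming? arXiv:2103.00041, 2021.

[11] B. Chen, R. Connelly, S. J. Gortler, A. Nixon and L. Theran. Universal rigidity of ladders on the line. arXiv:2207.08763, 2022.

[12] T. Tarnai. Higher-order infinitesimal mechanisms. *Acta Technica Academiae Scientiarum Hungaricae*, 102, 1989.

[13] S. Basu and M.-F. Roy. Bounding the radii of balls meeting every connected component of semi-algebraic sets. *Journal of Symbolic Computation*, 45(12), 2010.

[14] L. Porkolab and L. Khachiyan. On the complexity of semidefinite programs. *Journal of Global Optimization*, 10, 1997.
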